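# A Short Proof of the Regret Bounds for Naïve Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Naïve sampling lets Monte Carlo Tree Search operate in games whose moves are too numerous to list. Ontañón (2017) states that its cumulative regret is linear and that its simple regret is $O(De^{-2d^2pT})$, where $d$ and $D$ are the smallest and the average reward gap and $p$ bounds the selection probabilities from below. We give an elementary proof that uses no concentration inequality and never counts how often an arm is sampled. The published argument tacitly assumes that reward differences lie in an interval of length one and that every arm has already been tried. In that setting we obtain exactly the published exponent. We show that the printed bound is false if either assumption is dropped, and we prove a finite-time bound that needs neither.

## 1. Introduction

A move in a real-time strategy game assigns an action to each of many units, so the number of moves is exponential in the number of units. *Naïve sampling* (Ontañón, 2013) treats the choice of a move as a *Combinatorial Multi-armed Bandit* (CMAB). It assembles candidate moves one unit at a time and compares them by their average rewards. Its main theoretical guarantee consists of Propositions 1 and 2 of Ontañón (2017): cumulative regret is linear, and simple regret vanishes exponentially fast.

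Both statements depend on the probability that an inferior move has the highest average. The difficulty is that the number of samples behind each average is random and depends on the samples themselves. The original argument substitutes expected counts into Hoeffding's inequality, which is not a valid step. The usual rigorous approach needs one tail bound for the counts, another for the averages, and a way of joining the two.

This paper avoids the counts altogether. A wrong recommendation forces one of two products to be at least 1, and each product shrinks in expectation by a fixed factor per iteration. Our contributions are: (1) a three-step proof of the regret bounds that uses only convexity, the AM–GM inequality and conditional expectation; (2) an explicit bound for every budget and every reward range; and (3) examples showing that the two assumptions implicit in the published simple regret bound cannot be omitted.

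Section 2 describes the problem and the strategy, and Section 3 states the results. Sections 4 and 5 discuss earlier work and conclude. Appendix A contains all proofs.

## 2. Background

We first recall CMABs and then naïve sampling, mostly in the notation of Ontañón (2017).

### 2.1 Combinatorial Multi-armed Bandits

A CMAB has the following components:

- Variables $X_1,\dots,X_n$, where $X_j$ has $K_j$ possible values. An assignment of values to all variables is a *macro-arm*.
- A set of $N$ *legal* macro-arms.
- For each legal macro-arm $V$, a reward distribution with mean $\mu(V)$. All rewards lie in a common interval of length $w$.

At iteration $t$, a strategy selects a legal macro-arm $V_t$ and receives a fresh, independent draw $\mu_t$ from its distribution. We write $H_t$ for the history of the first $t$ iterations. The recommendation $V_t^{best}$ is a macro-arm with the highest average reward among those sampled so far, as in the original analysis.

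Let $\mu^*$ be the largest mean and $\Delta(V)=\mu^*-\mu(V)$ the *gap* of $V$. Let $\mathcal X^-$ be the set of legal macro-arms with a positive gap, which we assume nonempty. The minimum and the average of the gaps over $\mathcal X^-$ are $d$ and $D$, so $D\le\sum_V\Delta(V)\le ND$. We use two measures of performance:

- *Cumulative regret*: $R_T=\sum_{t=1}^T(\mu^*-\mu_t)$.
- *Simple regret*: $r_T=\Delta(V_T^{best})$.

Asymptotic statements refer to $T\to\infty$ with the CMAB and the strategy fixed.

### 2.2 $\epsilon$-greedy Naïve Sampling

At each iteration, the strategy NS$(\epsilon_0,\epsilon_l,\epsilon_g)$ does one of two things:

- With probability $\epsilon_0$ it *explores*. Independently for each variable, it picks a uniformly random value with probability $\epsilon_l$. Otherwise it picks the value with the highest marginal average, that is, the highest average reward over the iterations that used it.
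- With probability $1-\epsilon_0$ it *exploits*. With probability $\epsilon_g$ it picks uniformly among the macro-arms sampled so far (the *global MAB*). Otherwise it picks the current recommendation.

The first iteration explores. Legal draws are kept, and illegal ones may be redrawn or repaired in any way. Ties and untried values may also be handled in any way. We assume $\epsilon_0,\epsilon_l>0$, since otherwise an optimal macro-arm might never be tried.

Define
$$p_0=\epsilon_0\prod_{j=1}^n\frac{\epsilon_l}{K_j},\qquad p=p_0+(1-\epsilon_0)\frac{\epsilon_g}{N}.$$
The description above gives, for every legal $V$,
$$P(V_{t+1}=V\mid H_t)\ \ge\ \begin{cases}p_0&\text{always,}\\ p&\text{if $V$ has already been sampled.}\end{cases}\tag{1}$$
Our simple regret bounds use nothing else about the strategy, and they hold for any positive $p_0$ and $p$ that satisfy (1).

## 3. Regret of Naïve Sampling

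This section states the two bounds and then compares the second with its published form.

### 3.1 Cumulative and Simple Regret

Let $p^*=\liminf_{t\to\infty}P(V_t\text{ is optimal})$.

**Proposition 1.** *The cumulative regret of NS$(\epsilon_0,\epsilon_l,\epsilon_g)$ is linear: $E[R_T]\ge p_0DT$ and $E[R_T]=O((1-p^*)DT)$, where $p^*\ge(1-\epsilon_0)(1-\epsilon_g)$* (proof in Appendix A).

For the simple regret, define the rates
$$h=\frac{2d^2p}{(2w)^2},\qquad \gamma=\min\{h,p_0\}.$$
Call a history *complete* if every legal macro-arm has been sampled in it. By (1), the history eventually becomes complete with probability one.

**Proposition 2.** *The simple regret of NS$(\epsilon_0,\epsilon_l,\epsilon_g)$ satisfies:*

- *(a) $E[r_T]\le 2ND(1+2\gamma T)(1-\gamma)^T$ for all $T\ge1$. In particular, $E[r_T]\le De^{-\gamma T}$ for all large $T$.*
- *(b) For every complete history $H_s$, $E[r_T\mid H_s]\le De^{-hT}$ for all large $T$.*

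(Proof in Appendix A.)

### 3.2 Relation to the Published Bound

The bound printed by Ontañón (2017) is $O(De^{-2d^2pT})$. Its derivation makes two assumptions that its statement omits:

- *Reward scale.* Hoeffding's inequality is applied to the difference of two rewards, in the form meant for a variable whose range has length one. That range has length $2w$, so the corresponding normalization is $2w=1$.
- *A full global MAB.* Every macro-arm is credited with the exploitation probability $(1-\epsilon_0)\epsilon_g/N$. It receives this only after it has been sampled.

When $2w=1$ we have $h=2d^2p$, so part (b) is exactly the published bound. It does not need the restrictions $\epsilon_0,\epsilon_l,\epsilon_g\le 1/2$ and $N\gg2$ of the original argument. Part (a) gives the same bound without conditioning whenever $h\le p_0$. This always holds when $\epsilon_g=0$, the value used in all the one-phase $\epsilon$-greedy naïve sampling experiments of that paper.

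Read without these assumptions, the printed bound is false.

**Proposition 3.** *Let $\epsilon_0=\epsilon_l=1/2$. In each of the following cases there are CMABs, with $N$ arbitrarily large, for which $E[r_T]$ is not $O(De^{-2d^2pT})$:*

- *(i) $w=1$ and $\epsilon_g=0$. Here the bound also fails conditionally on a complete history.*
- *(ii) $w=1/2$ and $\epsilon_g=1/2$.*

(Proof in Appendix A.)

Case (i) shows that the exponent must depend on the reward scale. Case (ii) shows that the time needed to find an optimal macro-arm can dominate the regret, which is why $p_0$ appears in $\gamma$.

## 4. Related Work

Two lines of work bear on this paper: simple regret bounds for ordinary bandits, and deviation bounds under adaptive sampling.

Bubeck, Munos, and Stoltz (2011, Proposition 1) proved exponential decay of simple regret for round-robin sampling. There the counts are deterministic and Hoeffding's inequality applies directly. The closest predecessor of our argument is the proof outline for $\epsilon$-greedy by Tolpin and Shimony (2012, Theorem 1). They separate two arms by a threshold that equalizes the two error terms, and they replace the random counts by their limits. We borrow the balanced threshold, an idea that goes back to Chernoff (1952).

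Rigorous analyses of $\epsilon$-greedy typically first show that each arm has received enough samples, and then control the averages uniformly over the possible counts (Auer, Cesa-Bianchi, & Fischer, 2002; Foster & Rakhlin, 2023). The recent exponential bound of Sukenik and Merlis (2026) also goes through the number of exploration rounds. For general adaptive strategies, Wang, Tzeng, and Proutiere (2023) transfer large deviation bounds from the sampling proportions to the averages.

Our ingredients are standard. The products in Appendix A are versions of the exponential supermartingales used, for example, by Shin, Ramdas, and Rinaldo (2019). Bounding an exponential by its chord is a step from Hoeffding (1963). Iterated conditioning under a lower bound such as (1) is a known way to control counts (e.g., Saerens et al., 2026, Lemma B.2).

The simplification comes from applying that conditioning to the rewards directly, so that one recursion replaces both tail bounds. Our choice of base is what preserves the published constant. It gives the factor $1-\delta^2/2$ per sample, where $\delta=d/w$. Hoeffding's lemma with a midpoint threshold gives $e^{-\delta^2/2}$, which leads to an exponent strictly smaller than $h$.

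## 5. Conclusions

The regret bounds of naïve sampling follow from a short calculation based on the selection probabilities (1). It recovers the published exponent in the setting of the published argument and gives a valid replacement outside that setting.

We do not claim that $h$ is the best possible rate. The example in Proposition 3 shows that its numerical constant cannot be improved by more than a factor of two uniformly over all instances. We have not treated two-phase naïve sampling, or the rule that recommends the most sampled macro-arm. Both are natural next steps.

## Appendix A.

We first bound the probability of a wrong recommendation, and then deduce the propositions.

### A.1 Probability of a Wrong Recommendation

Map the reward interval onto $[0,1]$ by an increasing affine function, which preserves the order of averages. Let $y_t$ be the image of $\mu_t$. Put
$$\delta=d/w,\qquad k=(1+\delta)^2,$$
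so that $0<\gamma\le h=p\delta^2/2\le1/2$.

Fix $V\in\mathcal X^-$ and an optimal macro-arm $V^*$. Their rescaled rewards $Y$ and $Y^*$ satisfy $E[Y]+E[1-Y^*]\le1-\delta$.

**Step 1: a threshold.** Define $\theta$ by $k^{2\theta}=E[k^{Y}]/E[k^{-Y^*}]$. Then $E[k^{Y-\theta}]$ and $E[k^{\theta-Y^*}]$ have a common value $\rho$. The AM–GM inequality and the chord bound $k^x\le1+(k-1)x$ on $[0,1]$ give
$$(1+\delta)\rho=\sqrt{E[k^{Y}]\,E[k^{1-Y^*}]}\ \le\ \frac{E[k^{Y}]+E[k^{1-Y^*}]}{2}\ \le\ 1+\frac{(k-1)(1-\delta)}{2}=(1+\delta)\Big(1-\frac{\delta^2}{2}\Big).$$
Hence $\rho\le1-\delta^2/2$.

**Step 2: two products.** With empty products equal to 1, let
$$Z_T=\prod_{t\le T:\ V_t=V}k^{\,y_t-\theta},\qquad Z_T^*=\prod_{t\le T:\ V_t=V^*}k^{\,\theta-y_t}.$$
Suppose $V_T^{best}=V$. If the rescaled average of $V$ is at least $\theta$, then $Z_T\ge1$. Otherwise $V^*$ is either unsampled or also has an average below $\theta$, and then $Z_T^*\ge1$. Therefore
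$$\mathbf 1\{V_T^{best}=V\}\le Z_T+Z_T^*.\tag{2}$$

**Step 3: contraction.** The product $Z_t$ changes only when $V$ is selected, and it is then multiplied by a fresh factor of mean $\rho$. Thus
$$E[Z_{t+1}\mid H_t]=Z_t\,\big(1-(1-\rho)\,P(V_{t+1}=V\mid H_t)\big).$$
There are two cases:

- If $V$ has been sampled, the right side is at most $(1-h)Z_t\le(1-\gamma)Z_t$, by (1) and Step 1.
- If it has not, then $Z_t=1$ and the right side is at most $1=(1-\gamma)Z_t+\gamma$. By (1), this case has probability at most $(1-p_0)^t\le(1-\gamma)^t$.

Taking expectations gives $E[Z_{t+1}]\le(1-\gamma)E[Z_t]+\gamma(1-\gamma)^t$. So the ratio $E[Z_t]/(1-\gamma)^t$ starts at 1 and grows by at most $\gamma/(1-\gamma)\le2\gamma$ per iteration. The same argument applies to $Z_t^*$, and (2) yields
$$P(V_T^{best}=V)\le2(1+2\gamma T)(1-\gamma)^T.\tag{3}$$
After a complete history $H_s$ only the first case occurs, so for $T\ge s$,
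$$P(V_T^{best}=V\mid H_s)\le(Z_s+Z_s^*)(1-h)^{T-s}.\tag{4}$$

### A.2 Propositions and Proofs

*Proposition 1:* $E[R_T]\ge p_0DT$ and $E[R_T]=O((1-p^*)DT)$, where $p^*\ge(1-\epsilon_0)(1-\epsilon_g)$.

*Proof.* By (1), each iteration has expected regret at least $p_0\sum_V\Delta(V)\ge p_0D$, and $p^*\le1-p_0<1$.

Given $H_t$ with $t\ge1$, the strategy selects $V_t^{best}$ with probability at least $(1-\epsilon_0)(1-\epsilon_g)$. By (3), the probability that $V_t^{best}$ is optimal tends to 1. This proves the lower bound on $p^*$.

Finally, let $D_T\le ND$ be the average gap over $\mathcal X^-$, with each macro-arm weighted by its expected number of selections up to iteration $T$. Then
$$E[R_T]=D_T\sum_{t=1}^TP(V_t\in\mathcal X^-)\le(1-p^*+o(1))\,D_T\,T=O((1-p^*)DT).\qquad\square$$

*Proposition 2:* (a) $E[r_T]\le2ND(1+2\gamma T)(1-\gamma)^T$, which is at most $De^{-\gamma T}$ for large $T$. (b) For a complete history $H_s$, $E[r_T\mid H_s]\le De^{-hT}$ for large $T$.

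*Proof.* Multiply (3) and (4) by $\Delta(V)$ and sum over $V\in\mathcal X^-$. This gives the explicit bound in (a), and $E[r_T\mid H_s]=O((1-h)^T)$ in (b). Since $1-x<e^{-x}$ for $x>0$, these bounds are $o(e^{-\gamma T})$ and $o(e^{-hT})$ respectively. $\square$

*Proposition 3:* With $\epsilon_0=\epsilon_l=1/2$ and $N$ arbitrarily large, the bound $O(De^{-2d^2pT})$ can fail (i) for $w=1$ and $\epsilon_g=0$, with or without conditioning on a complete history, and (ii) for $w=1/2$ and $\epsilon_g=1/2$, without conditioning.

*Proof.* Take $n\ge3$ variables with values in $\{0,1\}$, and let all $N=2^n$ macro-arms be legal. Then $p_0=2^{-2n-1}\le1/128$. With $\eta=0.1$, assign rewards as follows:

- $V^*=(1,\dots,1)$ pays $w$ with probability $1-\eta$, and 0 otherwise.
- $V^0=(0,\dots,0)$ always pays $\eta w$.
- Every other macro-arm always pays 0.

Thus $d=\Delta(V^0)=(1-2\eta)w=0.8w$.

Call a history *misleading* if every non-optimal macro-arm has been sampled and $V^*$ has never paid a positive reward. After such a history, in every variable the value 0 has a positive marginal average, while the value 1 has been tried and has marginal average 0. Also, $V^0$ is the only macro-arm with a positive average. Hence every greedy choice points to $V^0$, and the simple regret is $d$.

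A history stays misleading as long as $V^*$ is not selected. If $\epsilon_g=0$ or $V^*$ is unsampled, then $V^*$ can be selected only by exploration, which selects it with probability exactly $p_0$. For a misleading $H_s$ of either kind and all $T\ge s$,
$$E[r_T\mid H_s]\ \ge\ d(1-p_0)^{T-s}\ \ge\ d\,e^{-p_0T/(1-p_0)}\ \ge\ d\,e^{-1.01\,p_0T}.\tag{5}$$

For (i), let $H_s$ sample each macro-arm once, with $V^*$ paying 0. This history is complete and misleading, and $2d^2p=1.28\,p_0$.

For (ii), let $H_s$ sample each non-optimal macro-arm once and nothing else. Here $p=(1+2^{n-1})p_0\ge5p_0$, so $2d^2p=0.32\,p\ge1.6\,p_0$.

In both cases the right side of (5) is not $O(e^{-2d^2pT})$. Both histories have positive probability by (1), so the same is true of $E[r_T]$. $\square$

In case (i), taking $\eta$ small and $n$ large makes the rate $p_0/(1-p_0)$ in (5) arbitrarily close, in ratio, to $d^2p=2h$. This justifies the factor of two mentioned in Section 5.
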